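# How Far Parent Rankings Can Prune the Subset Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

The OptOrd algorithm of Singh and Moore finds an optimal Bayesian network by visiting all $2^n$ subsets of the variables. Its P-caches record which parent sets each variable prefers, and one may hope to use these preferences to discard most of the subsets. We study dynamic programs that add variables in topological order. Their states may depend arbitrarily on each variable's *ranking* of its parent sets, but not on the numerical scores. For arbitrary decomposable scores and indegree bound eight, we prove that such programs need $2^{n-o(n)}$ states. For indegree bound two, which is already NP-hard, we show that $O((2-\varepsilon)^n)$ states suffice for a small constant $\varepsilon>0$. This gives a randomized $O((2-\varepsilon)^n)$-time algorithm for indegree two with arbitrary real scores.

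**Keywords:** Bayesian networks, structure learning, subset lattice, P-cache, lower bounds

## 1 Introduction

An indegree bound makes the table of local scores polynomial in size, but it does not shrink the subset lattice searched by OptOrd (Singh & Moore, 2005). Harviainen et al. (2023) note that the base of the best classical running time has stayed at 2, even when each variable has only a constant number of parents.

The P-cache suggests a way forward. For example, once the favourite parent set of a variable has been placed, that variable may as well come next, and states that delay it can be skipped. Such rules use only the order in which a variable ranks its parent sets.

We prove two results about all rules of this kind, for dynamic programs that build the network in topological order. At indegree eight, no such rule reduces the base below 2 in the worst case (Theorem 1). At indegree two, a combination of such rules does (Theorem 2). To our knowledge, Theorem 2 is the first algorithm with base below 2 for an NP-hard indegree bound and arbitrary real scores. It also shows that the model of Theorem 1 can do something that OptOrd cannot.

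## 2 Problem Description

Let $V$ be a set of $n$ variables and $k$ an indegree bound. A *table* gives a real number $\mathrm{NodeScore}(x|P)$ for each $x\in V$ and each $P\subseteq V-\{x\}$ with $|P|\le k$. We seek an acyclic digraph $G$, with parent sets $G(x)$, of maximum total score.

A *ranking* lists the parent sets of each variable from best to worst. A table *agrees* with the ranking if scores never increase down a list. Let $\mathrm{Top}(x)$ be the first set in the list of $x$. Let $\mathrm{Best}(x,A)$ be the first set in that list which is contained in $A$; this is the set returned by a P-cache lookup. The *regret* of a parent set is

$$c(x,P)=\mathrm{NodeScore}(x|\mathrm{Top}(x))-\mathrm{NodeScore}(x|P)\ \ge 0 .$$

The optimal networks are those of least total regret.

A *program* is a digraph of *states*, with a source and a sink. Each arc is either blank, with length 0, or has a label $(x,P)$, with length $c(x,P)$. We say that this label *places* $x$. Every walk from source to sink must be *sound*:

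1. every variable is placed at least once;
2. whenever $(x,P)$ occurs, every member of $P$ has been placed earlier.

The first labels of the variables on a sound walk form an acyclic network, whose regret is at most the length of the walk. The program *solves* a table if its shortest walk has length equal to the optimal regret. States need not be subsets of $V$.

A family $\mathcal F$ of subsets containing $\emptyset$ and $V$ defines a *lattice program* with source $\emptyset$ and sink $V$. Between members of $\mathcal F$ it has two kinds of arcs:

- $A\to A\cup\{x\}$ for $x\notin A$, labelled $(x,\mathrm{Best}(x,A))$;
- $A\to A-\{x\}$ for $x\in A$, blank, which *forgets* $x$.

All its walks from $\emptyset$ to $V$ are sound. OptOrd, with its leaf removals read backwards, takes $\mathcal F=2^V$ and never forgets. So $2^n$ states always suffice.

## 3 A Lower Bound at Indegree Eight

Suppose the designer of a program sees the whole ranking and has unlimited time to study it. How many states must remain?

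**Theorem 1.** *Fix $k\ge8$ and $0<\eta<1$. For all large $n$ there are a ranking and a finite set of tables agreeing with it, without ties in any list, such that every program with $s$ states solves at most a fraction $s\,2^{-(1-\eta)n}$ of these tables.*

*Proof.* See appendix A. □

Thus a program that solves every table agreeing with the ranking needs $2^{n-o(n)}$ states in the worst case. By averaging, the same holds for the expected size of a randomized program that solves each such table with constant probability.

The construction plants an almost arbitrary half $S$ of the variables at the start of the optimal order. The later variables then use almost every member of $S$ as a parent, so a program must remember $S$. The difficulty is that the ranking is fixed before $S$ is known. Any variable we intend to use later may itself turn out to lie in $S$. We avoid such variables by finding long paths in a random layered graph.

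### 3.1 The ranking

Put

$$\beta=\eta/5,\qquad W=4\lfloor n^{1/3}\rfloor,\qquad L=\lfloor(\tfrac14-\beta)W\rfloor,\qquad \Delta=\lfloor (n-LW-1)/W\rfloor .$$

There are $m=\Delta W=n-O(n^{2/3})$ *core* variables, in classes $C_1,\dots,C_\Delta$ of size $W$. Fix a linear order on the core variables. In each class $C_i$ fix disjoint four-element sets $Q_{i,1},\dots,Q_{i,L}$, called *targets*. Write $C_\Delta=\{y_1,\dots,y_W\}$.

The *clock* variables are $h_0$ and $b_{t,j}$ for $1\le t\le L$ and $1\le j\le W$. We write $h_t=b_{t,W}$ and $b_{t,0}=h_{t-1}$. The remaining variables are padding and rank $\emptyset$ first.

For each $t\le L$, each $i\ge2$ and each $x\in C_i$, choose an independent, uniformly random bijection $\omega_{t,x}:C_{i-1}\to\{1,\dots,W\}$. We call its values *weights*. The *round-$t$ sets* of $x$ are

$$\{h_{t-1}\}\cup A\cup B,\qquad A\subseteq Q_{i-1,t},\quad B\subseteq C_{i-1}-Q_{i-1,t},\quad |B|\le3 .$$

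They have at most eight members. They are ranked by decreasing total weight of $A\cup B$, with ties broken by a fixed rule. For $x\in C_1$ the only round-$t$ set is $\{h_{t-1}\}$.

The list of a core variable $x$ begins as follows:

1. $\{h_L\}$;
2. the round-$L$ sets, then the round-$(L-1)$ sets, and so on down to round 1;
3. the singletons $\{y\}$ with $y$ a core variable before $x$, nearest first;
4. $\emptyset$.

The list of $h_0$ begins with the singletons of core variables, last variable first. The list of $b_{t,j}$ begins with $\{b_{t,j-1},y_j\}$ and then $\{b_{t,j-1}\}$. All other parent sets follow in any fixed order.

### 3.2 The planted networks

Call a set $S$ of core variables *balanced* if it contains exactly half of each class. We try to build a network $G_S$ for each balanced $S$.

Join the members of $S$ into a directed path, following the fixed order, and continue the path to $h_0$. Mark the members of $S$ as *used*. Then perform rounds $t=1,\dots,L$.

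In round $t$, let $O_i$ be the set of members of $C_i$ used before the round. Define $R_1=C_1-O_1$. For $i\ge2$, let $R_i$ consist of those $x\in C_i-O_i$ for which one of the three $\omega_{t,x}$-heaviest members of $O_{i-1}\cup R_{i-1}$ lies in $R_{i-1}$. If $R_\Delta$ is empty, the construction fails. Otherwise:

- Let $x_\Delta$ be the first member of $R_\Delta$. For $i=\Delta,\dots,2$, let $x_{i-1}$ be the $\omega_{t,x_i}$-heaviest member of $R_{i-1}$.
- Give $x_1$ the parent set $\{h_{t-1}\}$. For $i\ge2$, give $x_i$ its best round-$t$ set contained in $\{h_{t-1},x_{i-1}\}\cup O_{i-1}$.
- Mark $x_1,\dots,x_\Delta$ as used.
- Give $b_{t,j}$ the parent set $\{b_{t,j-1},y_j\}$ if $y_j$ is now used, and $\{b_{t,j-1}\}$ otherwise.

After the last round, unused core variables get the parent set $\{h_L\}$, and padding variables get $\emptyset$. Every arc points forward in the order of construction, so $G_S$ is acyclic.

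For $i\ge 2$, the parent set of $x_i$ contains all of $S\cap Q_{i-1,t}$. It also contains $x_{i-1}$, because fewer than three members of $O_{i-1}$ are heavier than $x_{i-1}$. Hence $G_S$ has a directed path from $h_{t-1}$ through $x_1,\dots,x_\Delta$ to $h_t$.

Let $r(x,P)$ be the position of $P$ in the list of $x$, starting from 0. Choose $K>\sum_x r(x,G_S(x))$. The table for $S$ assigns the score $-c_S(x,P)$, where

$$c_S(x,P)=\begin{cases}r(x,P)&\text{if }r(x,P)\le r(x,G_S(x)),\\ r(x,P)+K&\text{otherwise.}\end{cases}$$

Every such table agrees with the same ranking, and its regrets are the numbers $c_S(x,P)$.

## 4 Pruning at Indegree Two

The construction above spends parents on three jobs: reading the clock, continuing the path, and reading $S$. With only two parents per variable, the second half of a network is much more constrained, and the lattice can be pruned.

**Theorem 2.** *There is a constant $\varepsilon>0$ with the following property. For $k=2$ and all large $n$, a randomized algorithm constructs from the ranking alone a lattice program with $O((2-\varepsilon)^n)$ states. With probability at least $1-2^{-n}$, this program solves every table that agrees with the ranking. Hence an optimal network of indegree at most two can be found with this probability in time $O((2-\varepsilon)^n)$, when additions, subtractions and comparisons of scores take unit time.*

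*Proof.* Section 4.2 bounds the cost. Appendix B proves correctness. □

### 4.1 Choosing the states

Set $\mu=2^{-20}$, $\delta=2^{-15}$ and $N=\lfloor\mu n\rfloor$. A *gadget* consists of a set $X$ of one or two variables and, for each $v\in X$, a parent set $P_v$ disjoint from $X$. It involves at most six variables. A state $A$ *exposes* the gadget if $X\cap A=\emptyset$ and $P_v\subseteq A$ for all $v\in X$.

**Algorithm 1: Keep** (one trial)

1. Greedily choose a maximal collection of pairwise disjoint sets of the form $\{x\}\cup\mathrm{Top}(x)$. If it has at least $N$ members, turn $N$ of them into gadgets with $X=\{x\}$ and $P_x=\mathrm{Top}(x)$, and go to step 3.
2. Start with $Z=\emptyset$ and repeat $N$ times:
   - Draw $x$ uniformly from $V-Z$.
   - If $\mathrm{Top}(x)=\{u,y\}$ with $u\in Z$ and $y\notin Z$, put $X=\{x,y\}$. Otherwise put $X=\{x\}$.
   - For each $v\in X$, put $P_v=\mathrm{Best}(v,V-Z-X)$.
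   - Record this gadget and add its variables to $Z$.
3. Draw a uniformly random set $I$ of $N$ variables.
4. Keep a set $A\subseteq V$ if at least one of the following holds:
   - (K1) $\big||A|-n/2\big|\ge N$;
   - (K2) $\big||A\cap I|-N/2\big|\ge\delta N/4$;
   - (K3) $A$ exposes at most $N/100$ gadgets.

We run $n^2$ independent trials and let $\mathcal F$ consist of the sets kept by at least one.

### 4.2 Complexity

The gadgets of a trial involve disjoint sets of variables. A uniformly random $A$ therefore exposes them independently, each with probability at least $1/64$. By Hoeffding's inequality (Fact 1), the fractions of all sets kept by the three rules are at most

$$2e^{-2N^2/n},\qquad 2e^{-\delta^2N/8},\qquad e^{-2N(1/64-1/100)^2}.$$

Each is $O(e^{-2^{-53}n})$. Membership in $\mathcal F$ can be tested in polynomial time. Dijkstra's algorithm, started at $\emptyset$, thus finds a shortest walk in $|\mathcal F|\,n^{O(1)}$ time. The value $\varepsilon=2^{-53}$ absorbs the polynomial factors.

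## 5 Discussion

Theorem 1 applies to any selection of lattice states made from the ranking, to unions of several such lattices, and to arbitrary sound merging of states.

It does not cover pruning by numerical bounds, such as the path pruning tried by Singh and Moore. Nor does it cover methods that choose parent sets outside a topological order. Indeed, an algorithm that inspects the values in our tables can read off $G_S$. The conclusion is that a smaller base at indegree eight requires leaving the model, for instance in one of these two ways. The tables are general decomposable scores, and we do not claim that they arise from BDeu or BIC.

We have not optimized the constant in Theorem 2, and it is far too small to matter in practice. Indegrees three through seven remain open.

## 6 Related Work

Dynamic programming over subsets was developed for this problem by Ott et al. (2004), Koivisto and Sood (2004), Singh and Moore (2005), and Silander and Myllymäki (2006). Indegree two is NP-hard (Chickering, 1996). Parviainen and Koivisto (2013) reduce memory by covering the orders with partial orders, and the resulting union of lattices is a program in our sense. Harviainen et al. (2023) obtain a base below 2 with quantum algorithms.

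The closest pruning rule is the optimal path extension of Karan and Zola (2016), which places a variable as soon as its favourite parents are present. Step 1 of Algorithm 1 uses that rule, and step 2 extends it to parent sets further down the list. Attacking only the middle of the lattice, with exchange arguments and a case split on a maximal matching, follows the scheduling algorithm of Cygan et al. (2014). Rule (K2) is in the spirit of the representation method (Nederlof, 2016). Forgetting and recomputing come from pebble games (Sethi, 1975).

Jerrum and Snir (1982) proved a lower bound of order $(4/3)^n/n$ for tropical circuits that optimize over directed spanning trees, which is our case $k=1$. Kluk and Nederlof (2025) and Hertrich and Stargalla (2026) give further bounds of this type. Those circuits need not work in topological order, but their wiring is fixed before any score is seen. Our programs may be rewired for each ranking, so the models are incomparable. Alekhnovich et al. (2011) studied other input-adaptive models of dynamic programming. The last step of our lower bound is a standard fooling-set argument.

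Following the reported refutation of the Exponential Time Hypothesis, subexponential algorithms have been announced for bounded-size set cover and Hamiltonicity (Koana et al., 2026) and for the weighted traveling salesman problem (Wu et al., 2026). We know of no such result for Bayesian networks with arbitrary scores. Neither of our theorems depends on that hypothesis or on its failure.

## 7 Conclusions

For dynamic programs that follow a topological order and are designed from parent rankings, the worst-case base depends on the indegree bound. We have shown that (i) it is exactly 2 for every fixed indegree bound of at least eight, and (ii) it is strictly less than 2 at indegree two, where suitable states can also be found efficiently.

## A Proof of the Lower Bound

**Fact 1** (Hoeffding, 1963). *A sum of $N$ independent $[0,1]$-valued random variables deviates from its mean by at least $a$, in a given direction, with probability at most $e^{-2a^2/N}$.*

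**Lemma 1.** *For large $n$, the weights can be fixed so that the construction of $G_S$ succeeds for at least half of the balanced sets $S$.*

*Proof.* Fix $S$. Reveal the weights round by round, and within a round class by class. In round $t$ we have $|O_i|=W/2+t-1$. Hence $|O_i|\le3W/4$ and $|C_i-O_i|\ge(\frac14+\beta)W$. In particular $|R_1|\ge\beta W/2$.

Suppose $|R_{i-1}|\ge\beta W/2$. The weights $\omega_{t,x}$ for $x\in C_i$ are still unrevealed. Each $x\in C_i-O_i$ therefore fails to enter $R_i$ independently, with probability at most

$$\left(\frac{|O_{i-1}|}{|O_{i-1}|+|R_{i-1}|}\right)^3\le\left(1+\frac{2\beta}{3}\right)^{-3}\le\frac1{1+2\beta}.$$

The conditional mean of $|R_i|$ is thus at least

$$\left(\tfrac14+\beta\right)W\cdot\frac{2\beta}{1+2\beta}\ \ge\ \frac{\beta W}{2}+\frac{\beta^2W}{2}.$$

By Fact 1, $|R_i|<\beta W/2$ has probability at most $e^{-\beta^4W/2}$. So the construction fails with probability at most $L\Delta e^{-\beta^4W/2}=o(1)$. Averaging over $S$ proves the lemma. □

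Fix such weights, and consider from now on only sets $S$ for which the construction succeeds.

**Lemma 2.** *Every parent set that $x$ ranks above $G_S(x)$ contains a proper descendant of $x$ in $G_S$.*

*Proof.* A core variable that is still unused after round $t$ has a parent $h_{t'}$ with $t'\ge t$. It is therefore a descendant of $h_t$. For $t=0$, this says that all core variables outside $S$ descend from $h_0$.

If $x\in S$ or $x=h_0$, a better set contains a core variable outside $S$ or, when $x\in S$, some $h_t$. These all descend from $x$.

Let $x=x_i$ in round $t$, so that $h_t$ descends from $x$. A better set outside round $t$ contains some $h_{t'}$ with $t'\ge t$. A better round-$t$ set contains a member of $C_{i-1}$ outside $O_{i-1}\cup\{x_{i-1}\}$, and that member is still unused after round $t$.

If $x=b_{t,j}$ has a better set, then that set contains $y_j$, and $y_j$ is unused after round $t$. Since $h_t$ equals $x$ or descends from it, $y_j$ descends from $x$.

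Every other variable has its top set. □

**Lemma 3.** *Consider a sound walk whose length under $c_S$ is at most the regret of $G_S$. Then the first label of each variable $x$ is $(x,G_S(x))$, and any later label of $x$ is $(x,\mathrm{Top}(x))$.*

*Proof.* The length is less than $K$, so no label of $x$ is ranked below $G_S(x)$.

Suppose that some first label differs from $G_S$, and let $(x,P)$ be the earliest one. All previous first labels agree with $G_S$. By soundness, the set of variables placed so far is closed under taking ancestors in $G_S$. It contains $P$, and so by Lemma 2 it contains a descendant of $x$. It therefore contains $x$, a contradiction.

The first labels already account for the whole regret of $G_S$. Later labels must have regret zero, which under $c_S$ holds only for top sets. □

**Proof of Theorem 1.** Suppose that a program solves the table $c_S$. A shortest walk then satisfies Lemma 3. Let $q(S)$ be the state of that walk just after $h_0$ is first placed.

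The members of $S$ are ancestors of $h_0$, and the other core variables are descendants of $h_0$. So the core variables placed before $q(S)$ are exactly those in $S$.

Let $U$ be the union of the targets $Q_{i,t}$ with $i<\Delta$. Each $x\in S\cap U$ is a parent of a variable $x'$ that descends from $h_0$ and is an ancestor of $h_L$. The first placement of $x'$ occurs after $q(S)$ and before any placement of $h_L$. A repeated placement of $x$ needs the parent $h_L$. Hence $x$ is not placed between $q(S)$ and the first placement of $x'$.

Now suppose that the program also solves $c_{S'}$ and that $q(S')=q(S)$. Follow the walk for $S'$ to this state, and then follow the walk for $S$ to the sink. The combined walk must be sound, so its first part places every $x\in S\cap U$. Thus $S\cap U\subseteq S'$. By symmetry, $S\cap U=S'\cap U$.

Each state therefore equals $q(S)$ for at most $2^{m-|U|}$ sets $S$. By Lemma 1, the number of tables is at least

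$$\tfrac12\binom{W}{W/2}^{\Delta}\ \ge\ \tfrac12\,2^m(W+1)^{-\Delta}.$$

A program with $s$ states solves at most a fraction $2s(W+1)^\Delta2^{-|U|}$ of them. Finally, $|U|=4L(\Delta-1)=(1-4\beta-o(1))n$, while $(W+1)^\Delta=2^{o(n)}$ and $4\beta<\eta$. □

## B Proof of the Upper Bound

A *leaf* is a variable with no children. Call a network *normal* if every leaf $x$ has parent set $\mathrm{Top}(x)$. Every table has a normal optimal network. To see this, take an optimal network with the least sum of list positions. Giving a leaf its top set creates no cycle and does not increase the regret, so each leaf already has it.

A lattice program *matches* $G$ if it has a walk from $\emptyset$ to $V$ in which the first label of each $x$ is ranked at least as high as $G(x)$, and all repeated labels are top sets. Under every agreeing table, this walk has length at most the regret of $G$. We will show that one trial matches any fixed normal $G$ with probability at least $\delta/4$. In describing a walk, it suffices to name an available parent set for each placement, because $\mathrm{Best}$ is at least as good.

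Fix a normal $G$ and a topological order $\pi$ of it. Let $E$ be the first $\lfloor n/2\rfloor-2N$ variables of $\pi$, let $F$ be the last $\lfloor n/2\rfloor-2N$, and let $M$ be the rest. Put $T=M\cup F$, and note that $|M|\le5N$.

Call a state *inner* if it fails (K1). Suppose an inner state differs from a prefix of $\pi$ in at most $N$ variables. Then that prefix contains $E$ and is contained in $E\cup M$.

A variable in $F$ is *movable* if all its parents lie in $E$. A variable in $E$ is *dead* if it has no child in $T$. Let $a$ and $d$ be the numbers of movable and dead variables.

**Lemma 4.** *If $a\ge\delta n$ or $d\ge\delta n$, a trial matches $G$ with probability at least $\delta/4$.*

*Proof.* We use a simple observation. If $0\le Y\le N$ and $\mathbb E Y\ge(\frac12+\frac\delta2)N$, then $Y\ge(\frac12+\frac\delta4)N$ with probability at least $\delta/4$. The symmetric statement holds below $N/2$.

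Suppose $a\ge\delta n$. Place $E$ in the order $\pi$, then the movable members of $I$, and then the remaining variables in the order $\pi$. Every inner state contains $E$ and all movable members of $I$. The number $Y$ of members of $I$ that are movable or lie in $E$ has mean at least

$$(\tfrac12-3\mu+\delta)N\ge(\tfrac12+\tfrac\delta2)N .$$

With probability at least $\delta/4$, all inner states of the walk satisfy (K2).

Suppose $d\ge\delta n$. Let $D$ consist of the dead $x\in I$ with $\mathrm{Top}(x)\cap I=\emptyset$. Place $E$, forget $D$, place $T$ in the order $\pi$, and finally place the members of $D$ again with their top sets. No variable of $T$ needs a parent in $D$, and the top sets are available at the end. Every inner state $A$ satisfies

$$|A\cap I|\le Y:=|(E\cup M)\cap I|-|D| .$$

Given $x\in I$, each member of $\mathrm{Top}(x)$ lies in $I$ with probability at most $\mu$. Hence

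$$\mathbb EY\le\big(\tfrac12+3\mu-\delta(1-2\mu)\big)N\le(\tfrac12-\tfrac\delta2)N .$$

Again all inner states satisfy (K2) with probability at least $\delta/4$. □

Call a gadget *safe* if $X$ meets $E$, or if some $v\in X$ ranks $P_v$ at least as high as $G(v)$.

**Lemma 5.** *If at most $N/128$ gadgets are unsafe, the trial matches $G$.*

*Proof.* In each gadget that is safe for the second reason, designate one such $v$. First place the designated variables with $P_v=\emptyset$. Then follow $\pi$, skipping variables already placed. Whenever a placement completes the set $P_v$ of an unplaced designated variable $v$, place $v$ immediately with that set.

The gadgets are disjoint, and no designated variable belongs to any of their parent sets. So each placement triggers at most one further placement. After the initial placements, at most one gadget with a designated variable is exposed at any time.

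Each state is a prefix of $\pi$ together with at most $N$ further variables. Inner states therefore contain $E$, and do not expose gadgets whose set $X$ meets $E$. They expose at most $N/128+1\le N/100$ gadgets in all, and so satisfy (K3). □

If step 1 supplies the gadgets, they are all safe. Otherwise the union $H$ of the maximal collection has $|H|\le3N$ and meets $\{x\}\cup\mathrm{Top}(x)$ for every $x$. We assume this for the next two lemmas.

Call $x\in F$ *regular* if it has one parent $e(x)\in E$ and one parent $w(x)\in T$, and $x$ is the only child of $e(x)$ in $T$. The map $e$ is injective. Call the other members of $T$ *irregular*. Let $J$ be the set of regular variables that are not leaves, and put

$$\kappa=a+d+2|M|,\qquad\lambda=8\kappa+9N .$$

**Lemma 6.** *At most $4\kappa$ variables are irregular. For every $B\subseteq V$, at most $|B|+\lambda$ variables $x\in J$ have $w(x)\in B$.*

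*Proof.* A variable of $F$ that is not movable has at most one parent in $E$, because $k=2$. So at most $|F|+a+2|M|$ arcs run from $E$ to $T$.

Exactly $|E|-d$ members of $E$ have a child in $T$. Since $|E|=|F|$, at most $\kappa$ of them have more than one. Among those with exactly one, at most $2a+2|M|$ have a child that is movable or lies in $M$. The others have distinct regular children. The number of regular variables is therefore at least

$$|E|-d-\kappa-2a-2|M|\ge|F|-3\kappa .$$

At most $3\kappa+|M|\le4\kappa$ variables are irregular.

Next consider $x\in J-w(J)$. It has a child $z\in T$, and $z\notin J$. So $z$ is irregular or is a regular leaf. Irregular children account for at most $8\kappa$ variables $x$.

If $z$ is a regular leaf, then $x=w(z)$, and $\mathrm{Top}(z)=\{e(z),x\}$ by normality. One of $z$, $e(z)$ and $x$ then lies in $H$. Each of these three determines $x$, so this case accounts for at most $3|H|\le9N$ variables.

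Hence $|w(J)|\ge|J|-\lambda$. After deleting at most $\lambda$ members of $J$, the map $w$ is injective. The second claim follows. □

**Lemma 7.** *If $a<\delta n$ and $d<\delta n$, each gadget drawn in step 2 is unsafe with probability at most $1/256$, whatever the earlier draws.*

*Proof.* Fix the current set $Z$, which has at most $6N$ members. Call $v\in T$ *blocked* if one of the following holds:

- $v$ is irregular;
- $v$ is regular and $e(v)\in Z$;
- $v\in J$ and $w(v)\in Z$.

By Lemma 6, the number of blocked variables is at most $b=4\kappa+2|Z|+\lambda$.

Call $x$ *bad* if it is blocked, or if $x\in J$ and $w(x)$ is blocked. By Lemma 6 again, and since $\kappa\le2\delta n+10N$, the number of bad variables is at most

$$2b+\lambda\le32\kappa+51N\le64\delta n+371N<\frac{n-6N}{256}.$$

It remains to show that a drawn variable $x$ that is not bad yields a safe gadget. We may assume $X\subseteq T$, since otherwise the gadget is safe. Then $x$ is regular and $e(x)\notin Z$.

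*Case $X=\{x\}$.* Either $\mathrm{Top}(x)$ avoids $Z$ or it is contained in $Z$. If it avoids $Z$, then $P_x=\mathrm{Top}(x)$ and the gadget is safe. If it is contained in $Z$, then $x$ is not a leaf, since a leaf would have $e(x)\in\mathrm{Top}(x)\subseteq Z$. So $x\in J$, and both its parents avoid $Z$. Therefore $P_x$ is ranked at least as high as $G(x)$.

*Case $X=\{x,y\}$.* Here $\mathrm{Top}(x)=\{u,y\}$ with $u\in Z$ and $y\in T$. Neither of these can be $e(x)$, so $x$ is not a leaf. Thus $x\in J$, and both its parents avoid $Z$.

If $w(x)\ne y$, then $G(x)\subseteq V-Z-X$, so $P_x$ is ranked at least as high as $G(x)$.

If $w(x)=y$, then $y$ is not blocked, because $x$ is not bad. Since $y$ has the child $x$, it belongs to $J$, and its parents avoid $Z$. By acyclicity they also avoid $x$. So $G(y)\subseteq V-Z-X$, and $P_y$ is ranked at least as high as $G(y)$. □

**Proof of Theorem 2.** If step 1 supplies the gadgets, Lemma 5 shows that the trial matches $G$. If $a\ge\delta n$ or $d\ge\delta n$, Lemma 4 applies. In the remaining case, Lemma 7 and Markov's inequality show that the hypothesis of Lemma 5 holds with probability at least $1/2$. So each trial matches a fixed normal $G$ with probability at least $\delta/4$.

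There are at most $n^{2n}$ networks of indegree at most two. The probability that some normal network is matched by none of the $n^2$ trials is at most

$$n^{2n}(1-\delta/4)^{n^2}\le2^{-n}$$

for large $n$. Outside this event, the lattice program on $\mathcal F$ solves every agreeing table. The first labels of a shortest walk give an optimal network, and section 4.2 gives the size and time bounds. □
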